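# The Price of a Single Score for Out-of-Distribution Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets for out-of-distribution (OOD) data can be built by thresholding a nonconformity score. Zou and Liu (2024) found the threshold that covers every target within $f$-divergence $\rho$ of the convex hull of $d$ source domains. Since $\rho$ is usually unknown, one score has to serve many radii. In this paper, we determine how much larger the resulting sets must be than the smallest valid sets. We first construct two sources for which every mixture likelihood loses an arbitrarily large factor. We then prove that the best possible score loses, in the worst case, a factor of

$$e-\Theta(d^{-2/3}).$$

The lower bound holds even when the sources are known and $\rho$ is confined to an arbitrarily short interval. The upper bound holds for all radii and confidence levels at once. Finally, we transfer both bounds to the finite-sample predictor.

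## 1 Introduction

A confidence set predictor should contain the true label with probability at least $1-\alpha$, and it should be small. In the OOD setting, the first requirement concerns a target domain from which no data are available. Zou and Liu (2024) meet it for all targets within $f$-divergence $\rho$ of a mixture of $d$ source domains. They fix a score $s$ and output $\{y: s(x,y)\le t\}$, where only the threshold $t$ depends on $\alpha$ and $\rho$. For a given score, their population threshold cannot be lowered.

They also point out that they cannot say how to choose $\rho$ for real datasets. A natural response is to report the sets for a range of radii. A single score suits this purpose because its sets are nested: a label kept under a small shift is also kept under a larger one. With one source, nesting costs nothing, since high-density regions are optimal at every radius. With several sources, the source that is hardest to cover can change with $\rho$, and the smallest valid sets need not be nested.

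We ask how far the construction can be improved by giving up the single score. Let $R_d$ be the worst-case ratio, for $d$ sources, between the size obtained from the best score and the smallest valid size. We prove that

$$e-c_1d^{-2/3}\le R_d\le e-c_2d^{-2/3}$$

for absolute constants $c_1,c_2>0$ (Corollary 8). The constant $e$ comes from online bidding. The main difficulty is the second term of the upper bound. Bidding against a continuum of values has ratio exactly $e$, and our problem has a continuum of radii for every $d$. Any gain must therefore come from the fact that only $d$ distributions define the constraints.

We review earlier work in §2 and set up the problem in §3. §4 gives the example for mixture likelihoods, and §5 states the main results. §6 compares them with the closest work, and §7 concludes. Appendix A contains the proofs.

## 2 Related Works

**Conformal prediction under distribution shift.** Cauchois et al. (2024) calibrate a fixed score over an $f$-divergence ball around one source, and Zou and Liu (2024) replace that source by a convex hull. Yang and Jin (2026) minimize size subject to coverage on every source. They show that, at a given level, an optimal set thresholds a nonnegative combination of the source densities. The weights solve a dual problem that depends on the level. We quantify what is lost when the score may not depend on the level.

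**Small and nested prediction sets.** For one distribution, density level sets are the standard benchmark for size (Lei, Robins, and Wasserman 2013). Gupta, Kuchibhotla, and Ramdas (2022) show that choosing a score is equivalent to choosing a nested family of sets. Gollapudi et al. (2026) observe that optimal prediction subgraphs need not be nested, and they give a nested approximation that relaxes both size and coverage. Our sets have no structural restriction, and we do not relax coverage.

**Online bidding.** A bidder submits bids until one reaches an unknown value, and pays for all of them. Bidding randomly shifted powers of $e$ is a folklore strategy with competitive ratio $e$. Chrobak et al. (2008) prove that it is optimal and transfer it to nested solutions of the $k$-median problem; see also Lin et al. (2010). Degryse et al. (2026) analyze randomized strategies through bidding functions and delay differential equations. Deterministic bidding over finitely many values appears in recent work on multislope ski rental (arXiv:2612.13287). In §6 we say which parts of our argument come from this literature.

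## 3 Preliminaries

**Notations.** Let $[d]=\{1,\dots,d\}$ and $\mathcal Z=\mathcal X\times\mathcal Y$. We identify a set predictor with its graph $C\subseteq\mathcal Z$, and a set with its indicator $\mathbb I_C$. A *soft set* is a measurable function $\varphi:\mathcal Z\to[0,1]$. For a measure $P$, we write $P(\varphi)=\int\varphi\,dP$. For source domains $S_1,\dots,S_d$, we write $S_{\min}(\varphi)=\min_iS_i(\varphi)$. The quantile function of a c.d.f. $F$ is $\mathcal Q(\beta;F)=\inf\{t:F(t)\ge\beta\}$. All constants in $O(\cdot)$ are absolute.

### 3.1 Coverage for OOD Data

Let $f$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(t)>0$ for $t\ne1$, and set $f(0)=f(0+)$. This includes total variation, $\chi^2$, and KL with $f(t)=t\log t-t+1$. For $T\ll Q$, let $D_f(T\Vert Q)=\int f(dT/dQ)\,dQ$. For numbers $z,b$, we write $D_f(z\Vert b)$ for the divergence between Bernoulli laws with these means.

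The target set $\mathcal T_{f,\rho}$ consists of all $T$ with $D_f(T\Vert Q)\le\rho$ for some mixture $Q$ of the sources. A set $C$ is **valid at radius $\rho$** if $T(C)\ge1-\alpha$ for all $T\in\mathcal T_{f,\rho}$. The next lemma turns radii into source coverage levels. It is a form of Theorem 6 of Zou and Liu (2024).

**Lemma 1.** *For $\beta\in(1-\alpha,1)$, let $\rho(\beta)=D_f(1-\alpha\Vert\beta)$. The function $\rho(\cdot)$ is continuous and strictly increasing. A set $C$ is valid at radius $\rho(\beta)$ if and only if $S_{\min}(C)\ge\beta$.*

In their notation, $\beta=g_{f,\rho}^{-1}(1-\alpha)$. For a measurable score $s:\mathcal Z\to\mathbb R$, let $F_{\min}(t)=S_{\min}(\{s\le t\})$. Their population predictor is

$$C_s(\beta)=\{s\le\mathcal Q(\beta;F_{\min})\},$$

the smallest sublevel set of $s$ with $S_{\min}\ge\beta$.

### 3.2 The Price of a Score

We measure size by a $\sigma$-finite atomless measure $\mu$ on $\mathcal Z$, and we assume $S_i\ll\mu$ for all $i$. In regression, the product of an input distribution and Lebesgue measure gives the average length. In classification, the product of an atomless input distribution and counting measure gives the average number of labels. The smallest valid size is

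$$v(\beta)=\inf\{\mu(C):S_{\min}(C)\ge\beta\}.$$

For $\beta\in(0,1)$, it is positive by absolute continuity and finite by $\sigma$-finiteness.

**Definition 2 (Price).** The price of a score, and the optimal worst-case price for $d$ sources, are

$$R(s)=\sup_{0<\beta<1}\frac{\mu(C_s(\beta))}{v(\beta)},\qquad R_d=\sup_{\mathcal Z,\mu,S_1,\dots,S_d}\ \inf_sR(s).$$

The score in this definition may depend on the true sources. Two questions follow.

> *Does a likelihood fitted to the pooled sources have a bounded price? If it does not, what is the lowest price that any score can guarantee?*

We answer the first question in §4 and the second in §5. In all our examples, $\mathcal X$ is a single point, $\mathcal Y=\mathbb R$, and $\mu$ is length.

## 4 Mixture Likelihoods Fail with Two Sources

Let $p_1,p_2$ be the source densities and let $s_\lambda=-(\lambda p_1+(1-\lambda)p_2)$. This score has the same sublevel sets as the negative log-likelihood of the mixture. The family includes the pooled likelihood for any sampling proportions. It also includes the score of Yang and Jin (2026) tuned at any one level.

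Fix $0<\beta_-<\beta_+<1$, $K\ge1$, and a small $\eta>0$. We define two densities on five disjoint intervals.

| Interval | Length | $p_1$ | $p_2$ |
|---|---|---|---|
| $A_0$ | $1$ | $\beta_+-8\eta$ | $\beta_+-4\eta$ |
| $A_1$ | $1$ | $8\eta$ | $0$ |
| $A_1'$ | $(1-\beta_+)/(4\eta)$ | $4\eta$ | $0$ |
| $A_2$ | $2K$ | $0$ | $3\eta/(2K)$ |
| $A_2'$ | $2K(1-\beta_++\eta)/\eta$ | $0$ | $\eta/(2K)$ |

**Proposition 3.** *If $\eta$ is small enough, then for every $\lambda\in[0,1]$ there is $\beta\in[\beta_-,\beta_+]$ with $\mu(C_{s_\lambda}(\beta))\ge K\,v(\beta)$.*

Thus each level has an optimal mixture, but no mixture is within a bounded factor of optimal at all levels.

## 5 The Optimal Price of a Single Score

We first treat the population problem and then add calibration from samples.

### 5.1 A Lower Bound for Every Score

**Theorem 4 (Lower bound).** *There is an absolute constant $c_1$ with the following property. For every $d$ and every $0<\beta_-<\beta_+<1$, there are $d$ sources with piecewise constant densities on $\mathbb R$, and levels $\beta_1<\dots<\beta_d$ in $[\beta_-,\beta_+]$, such that all soft sets $\varphi_1\le\dots\le\varphi_d$ with $S_{\min}(\varphi_k)\ge\beta_k$ satisfy*

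$$\max_{k\in[d]}\frac{\mu(\varphi_k)}{v(\beta_k)}\ge e-c_1d^{-2/3}.$$

*For $d=2$, the right side can be replaced by any number below $4/3$.*

**Remark 1.** Taking $\varphi_k=C_s(\beta_k)$ bounds the price of every score. By Lemma 1, for fixed $f$ and $\alpha$, the hard radii can be placed in any nondegenerate interval in the range of $\rho(\cdot)$.

**Remark 2.** Let $\rho=0$ and let $\alpha$ vary. Consider any randomized, data-dependent predictor that is nested in $\alpha$ and marginally valid on each source. Its inclusion probabilities at $\alpha=1-\beta_k$ are soft sets as in Theorem 4. The bound therefore applies to its expected size at every sample size.

### 5.2 A Score That Matches the Lower Bound

Let

$$\Gamma(r)=\max\{S_{\min}(\varphi):\varphi\text{ a soft set},\ \mu(\varphi)\le r\},\qquad\tau(u)=\Gamma(e^u).$$

The maximum is attained by weak-star compactness in $L^\infty(\mu)$. The function $\Gamma$ is nondecreasing, and it is concave because soft sets can be averaged.

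**Definition 5 (Chain).** A chain is a family $(\varphi_u)_{u\in\mathbb R}$ of soft sets, nondecreasing in $u$, with $S_{\min}(\varphi_u)\ge\tau(u)$ for all $u$.

An average of chains is a chain. The following lemma converts a chain into a deterministic score.

**Lemma 6.** *If a chain satisfies $\mu(\varphi_u)\le Re^u$ for all $u$, then for every $\varepsilon>0$ there is a score with $R(s)\le e^\varepsilon R$.*

For $d=1$, the Neyman–Pearson tests of $\mu$ against $S_1$ form a chain with $R=1$, so $R_1=1$.

**Theorem 7 (Upper bound).** *There is an absolute constant $c_2>0$ such that any $d$ sources admit a score $s$ with*

$$\mu(C_s(\beta))\le\left(e-c_2d^{-2/3}\right)v(\beta)\qquad\text{for all }\beta\in(0,1).$$

**Remark 3.** Let $a_w$ be an optimal soft set for the budget $e^w$. The usual bidding strategy gives the chain $\min\{1,\int_{-\infty}^{u+1}a_w\,dw\}$, with ratio at most $e$. We try to stop this integral slightly early and to add the points at which it is about to reach $1$. Some source may block this change. However, we show that a source which blocks it repeatedly collects so much surplus coverage that it cannot block it again for a long time. With only $d$ sources, the change therefore succeeds at a constant fraction of the levels. Two further chains spread the saving over all levels.

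**Corollary 8.** *For every $d\ge1$, we have $e-c_1d^{-2/3}\le R_d\le e-c_2d^{-2/3}$.*

### 5.3 Size Guarantees for Empirical Source Distributions

Suppose we have $m_i$ i.i.d. calibration examples from $S_i$, independent of the score. Let $\hat F_{\min}$ be the minimum of the $d$ empirical score c.d.f.'s. Fix $\epsilon>0$, and let $\delta=2\sum_ie^{-2m_i\epsilon^2}$. For $\alpha>\delta$, the corrected predictor of Zou and Liu (2024, Corollary 9 and Remark 3) is

$$\widetilde C_s=\{s\le\mathcal Q(\tilde\beta+\epsilon;\hat F_{\min})\},\qquad\tilde\beta=g_{f,\rho}^{-1}\left(\frac{1-\alpha}{1-\delta}\right).$$

We read it as $\mathcal Z$ if $\tilde\beta+\epsilon>1$. About $g_{f,\rho}^{-1}$, we use only that it is nondecreasing and that $g^{-1}_{f,\rho(\beta)}(1-\alpha)=\beta$.

**Corollary 9.**

1. *Take the sources of Theorem 4 with $\beta_->1-\alpha$. For every score there is $k\in[d]$ such that, at radius $\rho(\beta_k)$ and with probability at least $1-\delta$,*
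$$\mu(\widetilde C_s)\ge\left(e-c_1d^{-2/3}\right)v(\beta_k).$$
2. *For arbitrary sources, let $S_i'\ll\mu$ be estimates, fixed before calibration, with $\sup_C|S_i'(C)-S_i(C)|\le\zeta$. Let $s$ be the score that Theorem 7 gives for these estimates. With probability at least $1-\delta$, simultaneously for all $f,\rho$ and $\alpha>\delta$ with $\tilde\beta+2\epsilon+2\zeta<1$,*
$$\mu(\widetilde C_s)\le\left(e-c_2d^{-2/3}\right)v(\tilde\beta+2\epsilon+2\zeta).$$

## 6 Discussions

### 6.1 The Scope of the Results

Our bounds concern one score used at several radii or levels. They agree with the optimality result of Yang and Jin (2026), whose score is chosen for a given level. Theorem 4 shows that choosing the score again for each radius can shrink the sets by a factor approaching $e$, even against the best single score. Theorem 7 shows that it can never gain more against that score.

The lower bound is a worst-case statement, and its sources have probabilities on widely separated scales. For $\rho>0$, it does not address randomized sets that are valid only on average over their randomization. The upper bound is an existence result. We do not match $c_1$ with $c_2$, and we do not determine whether $R_2=4/3$.

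### 6.2 The Difference from Online Bidding

The idea of combining optimal solutions along a sequence of bids comes from Chrobak et al. (2008) and Lin et al. (2010). Together with Lemma 6, it gives $R_d\le e$. Lemma 6 is a purification result in the manner of Dvoretzky, Wald, and Wolfowitz (1951), and we prove it by the extreme-point method of Lindenstrauss (1966).

Our lower bound follows Chrobak et al. in representing bids by disjoint blocks. Here all sources must be covered at one common level, so we use separated probability scales to activate the constraints one at a time. We then apply a quantitative form of the classical $1/e$ oscillation criterion for delay equations (Győri and Ladas 1991).

The improvement below $e$ does not follow from a bound for bidding, since $v(\beta)$ takes a continuum of values. It rests on Lemma 12, which uses the additivity of the sources and the concavity of $\Gamma$ to limit how often $d$ sources can obstruct a saving.

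## 7 Conclusion

We measured the cost of using one nonconformity score across shift radii in multi-source OOD prediction. Mixture likelihoods have unbounded price with two sources. The best score has worst-case price $e-\Theta(d^{-2/3})$ with $d$ sources, and both bounds carry over to the calibrated predictor.

## References

Cauchois, M.; Gupta, S.; Ali, A.; and Duchi, J. C. 2024. Robust validation: Confident predictions even when distributions shift. *JASA*.

Chrobak, M.; Kenyon, C.; Noga, J.; and Young, N. E. 2008. Incremental medians via online bidding. *Algorithmica*. arXiv:cs/0504103.

Degryse, M.; Saakour, I.; Dürr, C.; and Angelopoulos, S. 2026. The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106.

Dvoretzky, A.; Wald, A.; and Wolfowitz, J. 1951. Relations among certain ranges of vector measures. *Pacific J. Math.*

Gollapudi, S.; Kollias, K.; Munagala, K.; and Vijayaraghavan, A. 2026. Compact conformal subgraphs. arXiv:2602.07530.

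Gupta, C.; Kuchibhotla, A. K.; and Ramdas, A. 2022. Nested conformal prediction and quantile out-of-bag ensemble methods. *Pattern Recognition*.

Győri, I.; and Ladas, G. 1991. *Oscillation Theory of Delay Differential Equations*. Oxford University Press.

Lei, J.; Robins, J.; and Wasserman, L. 2013. Distribution-free prediction sets. *JASA*.

Lin, G.; Nagarajan, C.; Rajaraman, R.; and Williamson, D. P. 2010. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*

Lindenstrauss, J. 1966. A short proof of Liapounoff's convexity theorem. *J. Math. Mech.*

*Multislope ski rental: The deterministic ratio tends to 4, and how fast.* 2026. arXiv:2612.13287.

Yang, Y.; and Jin, Y. 2026. Multi-distribution robust conformal prediction. arXiv:2601.02998.

Zou, X.; and Liu, W. 2024. Coverage-guaranteed prediction sets for out-of-distribution data. *AAAI*. arXiv:2403.19950.

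## A Proofs

### A.1 Proof of Lemma 1

The function $D_f(z\Vert b)=bf(z/b)+(1-b)f((1-z)/(1-b))$ is convex in each variable and continuous on $(0,1)^2$. It vanishes exactly when $z=b$. Hence it increases strictly as either variable moves away from the other. This proves the claim about $\rho(\cdot)$.

Suppose $S_{\min}(C)\ge\beta$. Let $Q$ be a mixture of the sources, so $b=Q(C)\ge\beta$. If $T\ll Q$ and $z=T(C)<1-\alpha$, then $b<1$. Jensen's inequality on $C$ and on its complement gives

$$D_f(T\Vert Q)\ge D_f(z\Vert b)>D_f(1-\alpha\Vert b)\ge\rho(\beta).$$

So $C$ is valid.

Conversely, suppose $b=S_i(C)<\beta$ for some $i$. If $b<1-\alpha$, the target $S_i$ is not covered. Otherwise $D_f(1-\alpha\Vert b)<\rho(\beta)$, so some $z\in(0,1-\alpha)$ has $D_f(z\Vert b)\le\rho(\beta)$. Reweight $S_i$ by $z/b$ on $C$ and by $(1-z)/(1-b)$ off $C$. This gives a target in $\mathcal T_{f,\rho(\beta)}$ with coverage $z$. ∎

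### A.2 Proof of Proposition 3

Let $\beta_1=\beta_+-4\eta$, which is at least $\beta_-$ for small $\eta$. The set $A_0\cup A_1$ shows that $v(\beta_1)\le2$. Adding $A_2$ and a part of $A_2'$ of length $2K$ shows that $v(\beta_+)\le2+4K$.

Let $q_1=\lambda\eta$ and $q_2=(1-\lambda)\eta/(2K)$. The mixture density equals $8q_1,4q_1,3q_2,q_2$ on $A_1,A_1',A_2,A_2'$, respectively.

- If $3q_2>8q_1$, consider $C_{s_\lambda}(\beta_1)$. To cover $S_1$ it must meet $A_1\cup A_1'$, so it contains $A_2$. Its length is at least $2K\ge Kv(\beta_1)$.
- If $3q_2\le8q_1$, then $q_1>0$ and $q_2<4q_1$. To cover $S_2$, the set $C_{s_\lambda}(\beta_+)$ must meet $A_2'$, so it contains $A_1'$. Its length is at least $(1-\beta_+)/(4\eta)$, which exceeds $K(2+4K)$ for small $\eta$.

The density comparisons are strict, so breaking ties in the score does not help. ∎

### A.3 Proof of Theorem 4

Let $1=\ell_1<\dots<\ell_d$. A *bidding scheme of ratio $R$* is an array $\xi_{jk}\ge0$, for $j,k\in[d]$, that is nondecreasing in $k$ and satisfies

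$$\sum_{j\ge k}\xi_{jk}\ge1,\qquad\sum_j\ell_j\xi_{jk}\le R\ell_k\qquad\text{for all }k\in[d].$$

**Lemma 10.** *If $h=d^{-2/3}$ and $\ell_j=e^{(j-1)h}$, every bidding scheme has $R\ge e-O(d^{-2/3})$. If $d=2$ and $\ell_2=2$, every bidding scheme has $R\ge4/3$.*

*Proof.* For the second claim, the case $k=1$ gives $R\ge2-\xi_{11}$, and the case $k=2$ gives $2R\ge2+\xi_{11}$. Adding them gives $3R\ge4$.

For the first claim, we may assume that $d$ is large. Set

$$\Theta=\frac{d^{1/3}}8,\qquad b=\frac\pi\Theta\le1,\qquad a=b\cot b,\qquad R^*=\frac{e^a\sin b}{b}.$$

Then $e-O(b^2)\le R^*\le e$. It suffices to show that $Re^h>R^*$. Suppose that $Re^h\le R^*$.

Let $n_j=\xi_{jj}$ and $\theta_k=\sum_{j<k}n_j$. Define a nondecreasing function $B$ on $[0,\infty)$ by $B=\ell_j$ on $[\theta_j,\theta_{j+1})$ for $j<d$, and $B=\ell_d$ on $[\theta_d,\infty)$. Let $G(\theta)=\int_0^\theta B$.

For $j<k$ we have $\xi_{jk}\ge n_j$. For $j\ge k$ we have $\xi_{jk}\le n_j$, and these entries sum to at least $1$. Their cost is smallest when the lowest indices are filled first. Hence

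$$G(\theta_k+1)\le\sum_j\ell_j\xi_{jk}\le R\ell_k.$$

For $\theta\in[\theta_{k-1},\theta_k)$ we have $\ell_k=e^hB(\theta)$. Therefore

$$G(\theta+1)\le R^*B(\theta)\qquad\text{for }0\le\theta<\theta_d.\tag{A.1}$$

We next show that $\theta_d\ge\Theta$. We have $B(0)\le G(1)\le e$. For $0\le\theta<\theta_d$, (A.1) gives $B(\theta+\frac12)\le2G(\theta+1)\le2eB(\theta)$. Iterating yields $\ell_d\le e(2e)^{\lceil2\theta_d\rceil}$, so $(d-1)h\le3+4\theta_d$. Thus $\theta_d\ge d^{1/3}/4-1\ge\Theta$.

Let $g(\theta)=e^{-a\theta}\sin(b\theta)$. This function is positive on $(0,\Theta)$, zero at $0$ and $\Theta$, and negative on $(-1,0)$. Direct differentiation gives $-R^*g'(\theta)=g(\theta-1)$. Multiplying (A.1) by $g$ and integrating by parts, we get

$$\int_0^\Theta g(\theta)G(\theta+1)\,d\theta\le-R^*\int_0^\Theta g'(\theta)G(\theta)\,d\theta=\int_{-1}^{\Theta-1}g(\theta)G(\theta+1)\,d\theta.$$

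After cancelling the common range, this says that the positive integral over $(\Theta-1,\Theta)$ is at most the negative integral over $(-1,0)$. This is a contradiction. ∎

*Proof of Theorem 4.* Take $\ell_j$ as in Lemma 10, and let $\eta>0$ be small. Choose disjoint intervals $A_0,A_1,\dots,A_d,A_\infty$ of lengths

$$\eta,\quad\ell_1,\ \dots,\ \ell_d,\quad3(\ell_d+1)\eta^{-d-1}.$$

Source $S_k$ is uniform within each interval. It puts mass $\beta_+-\eta^k$ on $A_0$, mass $\eta^k$ on each of $A_k,\dots,A_d$, and all remaining mass on $A_\infty$. Let $\beta_k=\beta_+-\eta^{k+1}$. For small $\eta$, all masses are nonnegative and all levels lie in $[\beta_-,\beta_+]$.

The set $A_0\cup A_k$ has $S_i$-mass $\beta_+$ for $i\le k$, and $\beta_+-\eta^i\ge\beta_k$ for $i>k$. Hence $v(\beta_k)\le\ell_k+\eta$.

Let $R=\max_k\mu(\varphi_k)/v(\beta_k)$. We may assume $R\le3$. Then $\mu(\varphi_k)\le3(\ell_d+1)$, so $A_\infty$ contributes at most $\eta^{d+1}$ to $S_k(\varphi_k)$. Let $\bar\xi_{jk}$ be the average of $\varphi_k$ over $A_j$. Coverage of $S_k$ gives

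$$\beta_+-\eta^{k+1}\le\beta_+-\eta^k+\eta^k\sum_{j=k}^d\bar\xi_{jk}+\eta^{d+1},$$

so $\sum_{j=k}^d\bar\xi_{jk}\ge1-2\eta$. Also $\sum_{j=1}^d\ell_j\bar\xi_{jk}\le\mu(\varphi_k)\le R(1+\eta)\ell_k$.

Thus $\bar\xi_{jk}/(1-2\eta)$ is a bidding scheme of ratio $R(1+\eta)/(1-2\eta)$. Both claims follow from Lemma 10 by taking $\eta$ small enough. ∎

### A.4 Proof of Lemma 6

**Lemma 11 (Purification).** *Let $(\phi_k)_{k\in\mathbb Z}$ be a nondecreasing sequence of soft sets. There are nested sets $C_k$ with $\mu(C_k)\le\mu(\phi_k)$ and $S_i(C_k)=S_i(\phi_k)$ for all $i,k$.*

*Proof.* Consider all nondecreasing sequences $(\psi_k)$ of soft sets with $\mu(\psi_k)\le\mu(\phi_k)$ and $S_i(\psi_k)=S_i(\phi_k)$. They form a nonempty convex set, which is compact in the product of the weak-star topologies. The size constraint is closed because it can be tested on sets of finite measure. By the Krein–Milman theorem, there is an extreme point $(\psi_k)$.

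Put $\pi_k=\psi_k-\psi_{k-1}$, $\pi_{-\infty}=\inf_k\psi_k$, and $\pi_\infty=1-\sup_k\psi_k$. These functions are nonnegative and sum to $1$. Suppose some $\psi_k$ is not an indicator almost everywhere. Then there are indices $a<b$ in $\mathbb Z\cup\{\pm\infty\}$, a number $\eta>0$, and a set $E$ with $0<\mu(E)<\infty$ on which $\pi_a,\pi_b\ge\eta$.

Since $\mu$ is atomless, $L^\infty(E)$ is infinite-dimensional. So there is a nonzero $g$ supported on $E$ with $|g|\le\eta$ and $\mu(g)=S_1(g)=\dots=S_d(g)=0$. Adding $\pm g$ to $\psi_k$ for all integers $a\le k<b$ preserves every constraint. This contradicts extremality. Hence all $\psi_k$ are indicators, and they are nested after a change on a null set. ∎

*Proof of Lemma 6.* Apply Lemma 11 to $\phi_k=\varphi_{k\varepsilon}$. Define $s(z)=\arctan\inf\{k:z\in C_k\}$, with $\arctan(\pm\infty)=\pm\pi/2$. Each $C_k$ is a sublevel set of $s$.

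Fix $\beta\in(0,1)$. We have $\Gamma(r)\ge\beta$ for all $r>v(\beta)$. Since $\Gamma$ is concave, it is continuous on $(0,\infty)$, so $\Gamma(v(\beta))\ge\beta$. For $k=\lceil\log v(\beta)/\varepsilon\rceil$, it follows that $S_{\min}(C_k)\ge\beta$. Hence $C_s(\beta)\subseteq C_k$, and $\mu(C_k)\le Re^{k\varepsilon}\le Re^\varepsilon v(\beta)$. ∎

### A.5 Proof of Theorem 7

Fix $\varepsilon>0$ and write $\|\varphi\|=e^{-\varepsilon}\mu(\varphi)$. Choose a maximizer for $\Gamma(e^{k\varepsilon})$ for each integer $k$, and let $a_w$ be the one with $k=\lceil w/\varepsilon\rceil$. Then $a_w(z)$ is jointly measurable, $\|a_w\|\le e^w$, and $S_i(a_w)\ge\tau(w)$ for all $i$. Define

$$\sigma_t=\int_{-\infty}^ta_w\,dw,\qquad\psi_t=\min\{1,\sigma_t\},\qquad H_t=\{\sigma_t\ge1\}.$$

These are nondecreasing in $t$, and $\|H_t\|\le\|\psi_t\|\le e^t$. Since $\psi_{t+1}\ge\int_t^{t+1}a_w\,dw$, we have

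$$S_i(\psi_{t+1})\ge\int_t^{t+1}\tau(w)\,dw\ge\tau(t).\tag{A.2}$$

Outside $H_t$ we have $\psi_t=\sigma_t$, and the $S_i$-integral of $a_w$ there is at least $\tau(w)-S_i(H_t)$. Hence, for $u\le t$,

$$S_i(\psi_t)\ge S_i(H_t)+\int_u^t\big(\tau(w)-S_i(H_t)\big)\,dw.\tag{A.3}$$

Let $L$ be the smallest even integer that is at least $\max\{L_0,(200d)^{1/3}\}$, where $L_0$ is a sufficiently large absolute constant. Set

$$h=L^{-2},\qquad u_k=kh,\qquad\tau_k=\tau(u_k),\qquad\Delta_k=\tau_k-\tau_{k-1},$$

and abbreviate $\psi[k]=\psi_{u_k+1}$ and $H[k]=H_{u_k+1}$. *Cell* $k$ is the interval $(u_{k-1},u_k]$. *Window* $j$ is $W_j=(jL,(j+1)L]$, which consists of $L^3$ cells.

We say that source $i$ *blocks* cell $k$ if

$$S_i(\psi[k-1])<\tau_k\qquad\text{and}\qquad S_i(H[k+22])<\tau_k.$$

Cell $k$ is *heavy* if $\|H[k+22]\setminus H[k-1]\|>e^{u_k}/L$. A cell is *good* if it is neither blocked nor heavy.

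**Lemma 12.** *At least a quarter of the cells in every window are good.*

*Proof.* **Step 1: $\tau$ is nearly flat after a blocked cell.** Let cell $k$ be blocked. By (A.2), $\int_{u_{k-1}}^{u_{k-1}+1}(\tau-\tau_k)<0$. Hence

$$\int_{u_k}^{u_k+1-h}(\tau(w)-\tau_k)\,dw<h\Delta_k.$$

Restricting the integral to $[u_k+\frac12,u_k+\frac34]$ gives $\tau(u_k+\frac12)-\tau_k\le4h\Delta_k$. For $w\ge u_k+\frac12$, concavity of $\Gamma$ gives

$$\tau(w)-\tau_k\le\frac{e^{w-u_k}-1}{e^{1/2}-1}\,4h\Delta_k.$$

Using monotonicity for smaller $w$, we conclude that

$$\tau(w)-\tau_k\le7h\,e^{w-u_k}\Delta_k\qquad\text{for all }w\ge u_k.\tag{A.4}$$

**Step 2: flatness usually lasts until the final blocked cell.** Fix a window, and let $k_1<\dots<k_N$ be its blocked cells. By (A.4),

$$\Delta_{k_{j+1}}\le\tau_{k_{j+1}}-\tau_{k_j}\le7h\exp(u_{k_{j+1}}-u_{k_j})\Delta_{k_j}.$$

Induction gives $\tau_{k_{j+l}}-\tau_{k_{j+l-1}}\le(7h)^l\exp(u_{k_{j+l}}-u_{k_j})\Delta_{k_j}$.

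Call $j$ *regular* if $u_{k_{j+l}}-u_{k_j}\le l$ for all $1\le l\le N-j$. For regular $j$, and $h\le1/420$, summing over $l$ gives

$$\tau_{k_N}-\tau_{k_j}\le\Delta_{k_j}\sum_{l\ge1}(20h)^l\le21h\Delta_{k_j}.\tag{A.5}$$

At most $L$ indices are irregular. To see this, take the first irregular $j$ and an $l$ that violates regularity. Discard $j,\dots,j+l-1$, and repeat from $j+l$. Every irregular index is discarded. The intervals $(u_{k_j},u_{k_{j+l}}]$ used in this process are disjoint and lie in the window, and each is longer than the number of indices discarded with it.

**Step 3: each source blocks few adjacent pairs.** Suppose $k=k_j$ and $k+1=k_{j+1}$, with $j+1$ regular. Charge this pair to a source $i$ that blocks $k$, and put $c=S_i(H[k+22])<\tau_k$. Apply (A.3) with $u=u_k$ and $t=u_k+1+22h$:

$$\begin{aligned}S_i(\psi[k+22])&\ge c+(1+22h)(\tau_k-c)+\int_{u_k}^t(\tau(w)-\tau_k)\,dw\\&\ge\tau_k+(1+21h)\Delta_{k+1}\\&=\tau_{k+1}+21h\Delta_{k+1}\ \ge\ \tau_{k_N}.\end{aligned}$$

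The last step is (A.5) for $j+1$. So source $i$ blocks no cell $k'\ge k+23$ in this window, and it is charged at most $23$ times.

The window therefore contains at most $23d+L$ adjacent pairs of blocked cells. Splitting it into $L^3/2$ disjoint adjacent pairs shows that at least $L^3/2-23d-L$ cells are not blocked.

**Step 4: few cells are heavy.** Let $\chi_k=e^{-u_k}\|H[k]\|\in[0,e]$. Then

$$e^{-u_k}\|H[k+22]\setminus H[k-1]\|=e^{22h}\chi_{k+22}-e^{-h}\chi_{k-1}=\chi_{k+22}-\chi_{k-1}+O(h).$$

The sum over a window telescopes to $O(1)+O(hL^3)=O(L)$. So only $O(L^2)$ cells in the window are heavy. Since $23d\le0.115L^3$, at least $L^3/4$ cells are good when $L_0$ is large. ∎

Let $\mathcal G$ be the union of the good cells, and let $J$ be the union of their right halves $(u_k-h/2,u_k]$. Define

$$\gamma(u)=\int_{-\infty}^{u+1/2}e^{w-u}\,\mathbb I_{\mathcal G}(w)\,dw\in[0,e^{1/2}].$$

**Lemma 13.** *There are three chains whose ratios $r_n(u)=e^{-u}\|\varphi_u^n\|$ satisfy, uniformly in $u$,*

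$$\begin{aligned}r_1(u)&\le e-\tfrac{eh}2\,\mathbb I_J(u)+O(L^{-3}),\\r_2(u)&\le e+\tfrac{eh}2\,\mathbb I_J(u)-\tfrac h{10}\gamma(u)+O(L^{-3}),\\r_3(u)&\le e+\tfrac h{10}\gamma(u)-\tfrac h{160}+O(L^{-3}).\end{aligned}$$

*Proof.* **The first chain stops early in good cells.** For $u$ in cell $k$, let $t(u)=u_{k-1}$ if the cell is good, and $t(u)=u$ otherwise. Let $k^*\le k$ be the largest good index, which exists by Lemma 12. Define

$$\varphi_u^1=\max\{\psi_{t(u)+1},\ \mathbb I_{H[k^*+22]}\}.$$

This family is nondecreasing. In a good cell no source blocks, so $S_i(\varphi_u^1)\ge\tau_k\ge\tau(u)$ for every $i$. In other cells, coverage follows from (A.2).

Since $a_w\le1$, we have $\psi[k^*-1]\ge1-23h$ on $H[k^*+22]$. Also $\psi[k^*-1]=1$ on $H[k^*-1]$, and $\psi_{t(u)+1}\ge\psi[k^*-1]$. As $k^*$ is not heavy,

$$\|\varphi_u^1\|\le e^{t(u)+1}+23h\,\|H[k^*+22]\setminus H[k^*-1]\|\le e^{t(u)+1}+23L^{-3}e^{u+h}.$$

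The bound on $r_1$ follows from $t(u)\le u-\frac h2\mathbb I_J(u)$.

**The second chain lowers the budgets in good cells.** For $t\in J$, let $\underline t$ and $\overline t$ be the midpoint and right endpoint of its cell. For $t\notin J$, let $\underline t=\overline t=t$. Define

$$\varphi_u^2=\min\left\{1,\int_{-\infty}^{\overline u+1}a_{\underline t}\,dt\right\}.$$

The map $u\mapsto\overline u$ is nondecreasing, and $\underline t\ge u$ whenever $t>\overline u$. Since $\varphi_u^2\ge\int_{\overline u}^{\overline u+1}a_{\underline t}\,dt$, this is a chain. Its size satisfies

$$\|\varphi_u^2\|\le e^{\overline u+1}-\int_{-\infty}^{u+1}(e^t-e^{\underline t})\,dt.$$

A good cell $k$ with $u_k\le u+1$ contributes to the last integral at least

$$e^{u_k-h/2}\,\frac{h^2}8\ge\frac h{10}\int_{u_{k-1}}^{u_k}e^w\,dw.$$

These cells cover $\mathcal G\cap(-\infty,u+\frac12]$, so the integral is at least $\frac h{10}e^u\gamma(u)$. The bound on $r_2$ follows from $\overline u\le u+\frac h2\mathbb I_J(u)$.

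**The third chain moves the saving across each window.** Let $\kappa=1/(10e)$ and $\lambda_j=L/(4\operatorname{Leb}(\mathcal G\cap W_j))$. By Lemma 12, $0<\lambda_j\le1$. Let $q$ be the Lipschitz function that vanishes on $1+L\mathbb Z$ and has, almost everywhere,

$$q'(w)=\kappa h\left(\tfrac14-\lambda_j\mathbb I_{\mathcal G}(w-1)\right)\qquad\text{for }w-1\in W_j.$$

The two terms have the same integral $\kappa hL/4$ over each shifted window. So $q$ is well defined, $|q|\le\kappa/(4L)$, and $q^2\le\kappa h/16$.

Define $U=U(u)$ by $\int_u^U(1+q)=1$. It is increasing in $u$, and $\ell:=U-u=1+O(1/L)$. Let

$$\varphi_u^3=\min\left\{1,\int_{-\infty}^U(1+q(w))a_w\,dw\right\}.$$

This is a chain, because it dominates a weighted average of the $a_w$ with $w\in[u,U]$. Put

$$\omega=1+q(U),\qquad D=\int_u^U(w-u)q'(w)\,dw,\qquad E=\int_{-\infty}^Ue^{w-U}q'(w)\,dw.$$

Both $D$ and $E$ are $O(h)$. Integration by parts gives $1=\ell\omega-D$ and $r_3(u)\le e^\ell(\omega-E)$. Using $\log(1+x)\le x$ twice, we obtain

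$$\log\left(e^\ell(\omega-E)\right)\le\frac{1+D}\omega+q(U)-\frac E\omega=1+\frac{q(U)^2-(E-D)}\omega.\tag{A.6}$$

Now $E-D=\int_{-\infty}^UK(w)q'(w)\,dw$, where $K(w)=e^{w-U}-(w-u)_+$. This kernel satisfies $K(w)\le e^{w-U}$ and $\int_{-\infty}^UK=1-\ell^2/2=\frac12+O(1/L)$. Moreover, since $U-1\le u+\frac12$,

$$\int_{-\infty}^Ue^{w-U}\mathbb I_{\mathcal G}(w-1)\,dw\le e^{1-\ell}\gamma(u)=\gamma(u)+O(1/L).$$

Together with $0<\lambda_j\le1$, these facts give

$$E-D\ge\kappa h\left(\tfrac18-\gamma(u)\right)-O(L^{-3}).$$

So the right side of (A.6) is at most $1-\kappa h/16+\kappa h\gamma(u)+O(L^{-3})$. Exponentiating and using $e\kappa=1/10$ proves the bound on $r_3$. ∎

*Proof of Theorem 7.* Let $\varphi_u$ be the average of the three chains. The terms involving $J$ and $\gamma$ cancel. For large $L_0$, this gives

$$e^{-u}\|\varphi_u\|\le e-\frac h{480}+O(L^{-3})\le e-\frac h{500}\qquad\text{for all }u.$$

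No constant above depends on $\varepsilon$. By Lemma 6, there is a score with $R(s)\le e^{2\varepsilon}(e-h/500)$, which is at most $e-h/1000$ for small $\varepsilon$. Since $h=L^{-2}$ and $L=O(d^{1/3})$, the theorem follows. ∎

Corollary 8 is the combination of Theorems 4 and 7.

### A.6 Proof of Corollary 9

Proposition 7 of Zou and Liu (2024) states that $\sup_t|\hat F_{\min}(t)-F_{\min}(t)|\le\epsilon$ with probability at least $1-\delta$. We work on this event, which does not depend on $f$, $\rho$, or $\alpha$.

For part 1, choose $k$ by applying Theorem 4 to the sets $C_s(\beta_k)$. At radius $\rho(\beta_k)$ we have $S_{\min}(\widetilde C_s)\ge\tilde\beta\ge\beta_k$. Hence $\widetilde C_s\supseteq C_s(\beta_k)$, and the bound follows.

For part 2, let $v'$ be the smallest valid size for the estimated sources. Let $C'$ be the smallest sublevel set of $s$ with $\min_iS_i'(C')\ge\tilde\beta+2\epsilon+\zeta$. Then $S_{\min}(C')\ge\tilde\beta+2\epsilon$, so its minimum empirical coverage is at least $\tilde\beta+\epsilon$. Thus $\widetilde C_s\subseteq C'$. By Theorem 7,

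$$\mu(\widetilde C_s)\le\left(e-c_2d^{-2/3}\right)v'(\tilde\beta+2\epsilon+\zeta).$$

Finally, $v'(\beta)\le v(\beta+\zeta)$, since a set with true coverage $\beta+\zeta$ has estimated coverage at least $\beta$. ∎
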